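# Implicit Fourier Neural Operators of Fixed Width Represent Continuous Operators Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit Fourier neural operator (IFNO) of You, Zhang, Ross, Lee and Yu repeats one residual Fourier layer. Their universal approximation theorem fixes a grid and an accuracy, assumes a convergent solver, and builds a network whose width depends on all three. We replace approximation by exact representation. We construct one IFNO, with only the zeroth Fourier mode and with width linear in the number of input and output components, in which a single bias entry selects the target. For every continuous operator and every countable union of compact input sets, its hidden state converges to a fixed point of the layer, and the output at this fixed point is the exact solution. The same parameters serve all resolutions of a convergent discretization and the continuum. For a second network of similar size, the output converges on the whole input space, uniformly over all time steps in $(0,1]$. We also show that the widths have optimal order, and that convergence of the hidden state cannot in general extend to the whole input space.

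## 1. Introduction

Neural operators learn the map from the loading and microstructure of a body to its response. You et al. [1] proposed the IFNO for this task, as a residual version of the Fourier neural operator (FNO) [2] whose layers all share their weights. Three ideas motivate the design:

- A deep forward pass should converge to a fixed point that carries the solution.
- The layers should act as time steps, so that the parameters can be reused with a smaller step.
- The parameters should not depend on the mesh.

The approximation theorem of [1] does not establish these properties. It concerns one grid, one accuracy and one depth. Its width grows with the number of nodes, and its lifting and projection weights may vary from node to node.

We prove that each of the three properties is compatible with zero limiting error at a fixed width. The contributions are the following.

1. **Exact equilibria (Theorem 1).** Every continuous operator is the equilibrium output of one fixed IFNO on any prescribed countable union of compact sets. Only one real number depends on the operator. No solver is assumed.
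2. **All time steps (Theorem 2).** The output of a second fixed IFNO converges to the operator for all continuous inputs, uniformly in $\Delta t\in(0,1]$, and hence also in continuous depth.
3. **All resolutions.** In both theorems the convergence is uniform over the grids of a convergent discretization, together with its continuum limit.
4. **Sharpness (Proposition 1).** In fixed spatial dimension the widths are optimal up to a constant factor. The restriction on the inputs in Theorem 1 cannot be removed.

Section 2 states the problem and reviews earlier results. Section 3 contains the theorems and their proofs. Section 4 gives examples, including discontinuous material coefficients, and the sharpness statements. Section 5 concludes.

## 2. Background and Related Work

### 2.1. Problem statement: Representing solution operators

Let $\Omega\subset\mathbb R^s$ be compact. The data form a field $g\in C(\Omega;\mathbb R^{d_g})$, and the network input is $f(x)=[x,g(x)]\in\mathbb R^{d_F}$, with $d_F=s+d_g$. We write $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|$ for the supremum norm of a field.

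A resolution is described by a Borel probability measure $\mu$ on $\Omega$, and we put $\langle h\rangle=\int h\,d\mu$. A grid corresponds to the uniform measure on its nodes, and the continuum to normalized Lebesgue measure. For a family $\mathcal M$ of resolutions, let
$$E=\{(\mu,x):\ \mu\in\mathcal M,\ x\in\operatorname{supp}\mu\}.$$
The target is a family of solutions $\mathcal G_\mu[g](x)\in\mathbb R^{d_u}$, $(\mu,x)\in E$. We seek one finite parameter set that produces all of them.

### 2.2. Relevant approximation results

**The IFNO theorem.** Theorem 1 of [1] considers a grid of $M$ nodes and an iteration $U^{l+1}=U^l+\mathcal R(U^l,F)$. The map $\mathcal R$ is assumed continuous and Lipschitz in $U$, and the iterates are assumed to converge to the solution $U^*(F)$ uniformly in the load $F$. For each $\varepsilon$, the proof builds an $\varepsilon$-accurate IFNO of width $\tilde dM$, where $\tilde d$ comes from a shallow approximation of $\mathcal R$.

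**Other neural operators.** FNOs are universal on compact sets [3], and the zeroth mode suffices [4]. Marwah et al. [5] prove universality of an equilibrium FNO for steady-state equations in fixed point form. Chen, He and Tai [6] treat continuous-depth models with time-dependent weights. Gödeke and Fernsel [7] obtain a sequence of encoder-decoder networks that converges on all compact sets at once. In each case the network is chosen after the accuracy.

**Repeated blocks in finite dimension.** Iterating a ReLU block of fixed size is universal [8], with known sharp rates [9]. There the size grows with the input dimension, which would be $Md_g$ on a grid, and the weights depend on the accuracy.

The closest precedent for exactness is due to Abadie, Hutter and Bölcskei [10]: every continuous function on $[-1,1]$ is the uniform limit of the outputs of a single recurrent ReLU network. See also [11] for computable functions. Liu et al. [12] realize locally Lipschitz maps as exact equilibria, but of updates that need not be finite networks.

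| Result | Targets | Size independent of accuracy | Same weights for all accuracies |
|---|---|---|---|
| IFNO [1] | solvers on one grid | no | no |
| [3]–[7] | operators | no | no |
| [8], [9] | functions on a cube | yes | no |
| [10] | functions on $[-1,1]$ | yes | yes |
| Theorems 1 and 2 | operators, at all resolutions | yes | yes |

Several of our tools come from earlier work. Storing a program in the digits of a real number goes back to Siegelmann and Sontag [13]. Simulating an iteration with two alternately updated copies is Branicky's technique [14]. Lemma 2 uses the averaging idea of [4], and it describes a function by a measure on its graph, as is also done in [15].

The new steps are an amplifier that lets an infinite computation converge to an equilibrium, and a clock and digit reader that work for every step size.

## 3. Exact Representation by IFNOs

### 3.1. The network architecture

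Let $\sigma(v)=\max(v,0)$. We use the IFNO of [1] with constant weights, a linear projection, and only the zeroth Fourier multiplier $V$:
$$
\begin{aligned}
h(x,0)&=Pf(x)+p,\\
h(x,t+\Delta t)&=\mathcal L[h(\cdot,t)](x):=h(x,t)+\Delta t\,\sigma\big(Wh(x,t)+V\langle h(\cdot,t)\rangle+c\big).
\end{aligned}\tag{1}
$$
Here $h(x,t)\in\mathbb R^d$, and the output at depth $L$ is $Qh(x,L\Delta t)$. All times belong to $\{0,\Delta t,2\Delta t,\dots\}$, and
$$DX(t)=\big(X(t+\Delta t)-X(t)\big)/\Delta t.$$

### 3.2. Universal approximation properties

We make one assumption on the resolutions and one on the target.

**Assumption 1.** The family $\mathcal M$ is weakly compact, and $\inf_{(\mu,x)\in E}\mu(\{x':|x'-x|<\rho\})>0$ for every $\rho>0$.

**Assumption 2.** The map $(\mu,x,g)\mapsto\mathcal G_\mu[g](x)$ is continuous on $E\times C(\Omega;\mathbb R^{d_g})$, and $\mathcal G_\mu[g]$ depends only on the restriction of $g$ to $\operatorname{supp}\mu$.

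For a single resolution, Assumption 1 is automatic, and Assumption 2 says that the target is a continuous operator.

**Theorem 1 (Exact equilibrium).** *Fix $\Delta t>0$ and let $d=19d_F+32d_u+181$. There are $P,W,V,c,Q$, depending only on $d_F,d_u,\Delta t$, with the following property.*

*Let Assumptions 1–2 hold, and let $K_1,K_2,\dots$ be compact subsets of $C(\Omega;\mathbb R^{d_g})$. Then there is $\theta\in[0,1]$ such that, with $p=(0,\dots,0,\theta)$, the hidden state $h(x,L\Delta t)$ converges as $L\to\infty$, uniformly in $(\mu,x,g)\in E\times K_n$ for every $n$. Its limit satisfies*
$$\mathcal L[h^*]=h^*,\qquad Qh^*=\mathcal G_\mu[g]\qquad\text{on }\operatorname{supp}\mu .$$

**Theorem 2 (All inputs and all time steps).** *Let $d=12d_F+11d_u+149$. There are $P,W,V,c,Q$, depending only on $d_F,d_u$, with the following property.*

*Under Assumptions 1–2 there is $\theta\in[0,1]$ such that, with $p=(0,\dots,0,\theta)$, every compact $K\subset C(\Omega;\mathbb R^{d_g})$ satisfies*
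$$
\lim_{T\to\infty}\ \sup_{\substack{0<\Delta t\le1\\ L\Delta t\ge T}}\ \sup_{\substack{(\mu,x)\in E\\ g\in K}}\big|Qh(x,L\Delta t)-\mathcal G_\mu[g](x)\big|=0.\tag{2}
$$
*Conversely, if some network (1) satisfies (2) for all compact $K$, then Assumption 2 holds.*

In both proofs, $\theta$ encodes an infinite program for a small register machine. The program evaluates increasingly accurate approximations of the target.

### 3.3. Three preparatory lemmas

A *signed system with $N$ terms* is a recursion for a finite vector of fields $X$ of the form
$$DX=\sum_{k=1}^N a_k\,\sigma\big(A_k(X,\langle X\rangle,f,\theta)\big),\qquad X(0)=A_0(f,\theta),$$
where the $a_k$ are constant vectors and all the $A_k$ are affine.

**Lemma 1.** *A signed system with $N$ terms is realized by an IFNO of width $N+d_F+1$, with $p=(0,\dots,0,\theta)$ and with weights independent of $\mu$, $\theta$ and $\Delta t$. Its channels are the running sums of the $N$ terms, together with $f$ and $\theta$. Any components of $X$ that start at zero can be taken as its output.*

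*Proof.* Give the channels $f$ and $\theta$ zero preactivation. Let $h_k(0)=0$ and $Dh_k=\sigma(A_k(X,\langle X\rangle,f,\theta))$, where $X$ abbreviates $A_0(f,\theta)+\sum_k a_kh_k$. This has the form (1), and $X$ solves the system. ∎

A *formula* is a map $\Phi$ with $d_u$ components, each of which is a finite sum
$$
\sum_k\pm\,\sigma\Big(A_k(f(x))+\sum_l\pm\big\langle\sigma(A_{kl}(f))\big\rangle\Big).\tag{3}
$$
Here the $A_k$ and $A_{kl}$ are affine functions with dyadic rational coefficients.

**Lemma 2.** *Under Assumptions 1–2 there are formulas $\Phi_k$ such that $\Phi_k[f](x)\to\mathcal G_\mu[g](x)$ uniformly on $E\times K$, for every compact $K$.*

*Proof.* The set $E$ is compact. Indeed, if $(\mu_l,x_l)\in E$ tends to $(\mu,x)$, then Assumption 1 and the portmanteau theorem give positive $\mu$-measure to every closed ball around $x$.

Let $\kappa_k(x,x')=\sigma(1-k|x-x'|)$ and $c_k=\inf_E\int\kappa_k(x,x')\,d\mu(x')>0$. For a probability measure $\nu$ on $Z_k=\Omega\times[-k,k]^{d_g}$, let $\nu_\Omega$ be its first marginal, and put
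$$S_k\nu(x)=\frac{\int\kappa_k(x,x')\,v\;d\nu(x',v)}{\max\{c_k,\int\kappa_k(x,x')\,d\nu(x',v)\}} .$$
These functions are equi-Lipschitz in $x$. Hence $S_k$ is continuous from the weak topology to the uniform norm, and
$$\Gamma_k(x,v,\nu)=\mathcal G_{\nu_\Omega}[S_k\nu](x)$$
is continuous on the compact set $\mathcal D_k=\{(x,v,\nu):(x,v)\in Z_k,\ (\nu_\Omega,x)\in E\}$.

*Approximation of $\Gamma_k$.* We use the classical fact that the functions $\sigma(A)$, with $A$ affine, span a dense subspace of the continuous functions on any compact subset of Euclidean space [16]. It implies that the coordinates of $(x,v)$ and the functions $\nu\mapsto\int\sigma(A)\,d\nu$ separate the points of $\mathcal D_k$.

By the Stone–Weierstrass theorem, $\Gamma_k$ is uniformly close to a polynomial in finitely many of these functions. By the same classical fact, that polynomial is close to a shallow ReLU network in them. Move the absolute values of the coefficients inside $\sigma$, and perturb the coefficients to dyadic ones. This gives a formula $\Phi_k$ with
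$$|\Phi_k[f](x)-\Gamma_k(f(x),f_\#\mu)|\le1/k\qquad\text{for }(\mu,x)\in E,\ \|g\|\le k,$$
where $f_\#\mu$ is the image of $\mu$ under $f$.

*Convergence of $\Gamma_k$.* It remains to show that $\mathcal G_\mu[S_kf_\#\mu](x)-\mathcal G_\mu[g](x)\to0$ uniformly on $E\times K$. By compactness it suffices to consider sequences $k_l\to\infty$ and $(\mu_l,x_l,g_l)\to(\mu,x,g)$.

On $\operatorname{supp}\mu_l$, the function $S_{k_l}(f_l)_\#\mu_l$ is an average of $g_l$ over a ball of radius $1/k_l$. Since $K$ is equicontinuous, it differs there from $g_l$ by $o(1)$. By Tietze's theorem, it agrees on $\operatorname{supp}\mu_l$ with a continuous $\tilde g_l$ such that $\|\tilde g_l-g_l\|\to0$. By Assumption 2, both $\mathcal G_{\mu_l}[\tilde g_l](x_l)$ and $\mathcal G_{\mu_l}[g_l](x_l)$ tend to $\mathcal G_\mu[g](x)$. ∎

The machine has scalar fields $Y=(y,z,q,w,u_1,\dots,u_{d_u})$ as registers. It has $m=d_F+d_u+10$ instructions $I_1,\dots,I_m$:
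$$
\begin{gathered}
z\leftarrow0,\quad z\leftarrow2y,\quad z\leftarrow-y/2,\quad z\leftarrow q+\langle y\rangle,\quad z\leftarrow w+y,\\
y\leftarrow z,\quad q\leftarrow z,\quad w\leftarrow z,\quad y\leftarrow z+1,\quad y\leftarrow\sigma(y),\\
y\leftarrow z+f_j\ \ (j\le d_F),\qquad u_j\leftarrow w\ \ (j\le d_u).
\end{gathered}
$$
Each $I_i$ is a $2$-Lipschitz map of $Y$.

**Lemma 3.** *Every formula $\Phi$ is computed by a finite list of instructions that ends with $u=\Phi[f]$ and contains each $u_j\leftarrow w$ exactly once. The values written do not depend on the initial registers, and are bounded by $C_\Phi(1+\|f\|)$. Copies of $z\leftarrow0$ may be inserted just before any $u_j\leftarrow w$.*

*Proof.* By passing through $z$, we can clear $y$, $q$ or $w$, and we can multiply $y$ by $2$ or $-1/2$. Hence we can multiply $y$ by any $\pm2^b$, $b\in\mathbb Z$. We can also perform $q\leftarrow q+\langle y\rangle$ and $w\leftarrow w+y$, and, after clearing $y$, $y\leftarrow q$.

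For $\phi\in\{1,f_1,\dots,f_{d_F}\}$, the sequence $y\leftarrow y/2$, $z\leftarrow2y$, $y\leftarrow z+\phi$ adds $\phi$ to $y$. Conjugating it by a scaling adds $\pm2^{-b}\phi$. So we can add any dyadic affine function of $f$ to $y$.

To compute the component (3), first clear $z,y,q,w$. Then do the following for each $k$.

1. Clear $q$.
2. For each $l$, form $\pm\sigma(A_{kl}(f))$ in $y$ and add its mean to $q$.
3. Form $\pm\sigma(q+A_k(f))$ in $y$ and add it to $w$.

Finish with $u_j\leftarrow w$, and go on to the next component. ∎

**Gates.** Write $Y_{(i)}$ for the register that $I_i$ changes. For $y\leftarrow\sigma(y)$, put $\ell_i=0$ and $\lambda_i=0$. For the other instructions, let $\ell_i$ be the right-hand side and put $\lambda_i=1$. In all cases $\ell_i$ does not involve $Y_{(i)}$.

Given gate signals $e_i(t)\in[0,1]$, the registers start at zero, and each register $Y_*$ obeys
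$$
DY_*=\sum_{i:\ Y_{(i)}=Y_*}\operatorname{med}\big(-\lambda_ie_i,\ \ell_i-Y_*,\ e_i\big).\tag{4}
$$
The median can be written as
$$\operatorname{med}(-\lambda e,v,e)=\sigma(v+\lambda e)-\sigma(v-e)-\lambda\sigma(e).$$
Thus (4) uses at most $3m$ terms. It also gives $\|Y(t)\|\le mt$ for every input.

**Encoding.** Let $B=3m+1$. For a sequence $i_0,i_1,\ldots\in\{1,\dots,m\}$, put
$$\theta_k=\sum_{n\ge k}3i_nB^{k-n-1}\in[0,1],\qquad\theta=\theta_0 .$$
Then $B\theta_k=3i_k+\theta_{k+1}$. Define
$$\operatorname{clip}(v)=\sigma(v)-\sigma(v-1),\qquad \psi_i(r)=\operatorname{clip}(Br-3i+\tfrac32)\ \ (i\le m),\qquad\psi_{m+1}=0 .$$
If $|r-\theta_k|\le1/(2B)$, then $Br\in[3i_k-\frac12,3i_k+\frac32]$, and therefore
$$
\psi_i(r)=1\ \text{ for }i\le i_k,\qquad\psi_i(r)=0\ \text{ for }i>i_k.\tag{5}
$$

### 3.4. Proof of Theorem 1

Dividing $W,V,c$ by $\Delta t$ reduces the claim to $\Delta t=1$. By Lemma 2, after passing to a subsequence, we may assume
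$$
|\Phi_k[f](x)-\mathcal G_\mu[g](x)|\le2^{-k}\quad\text{on }E\times(K_1\cup\dots\cup K_k).\tag{6}
$$

By Lemma 1, the hidden state converges if every term of the signed system is summable in time. We therefore run the computation at a geometrically decreasing scale, and restore only the corrections of the output to their true size.

**Step 1: the unscaled machine.** Couple (4) to
$$r(t+1)=Br-3\sum_i\psi_i(r),\qquad e_i(t+1)=\psi_i(r)-\psi_{i+1}(r),$$
with $r(0)=\theta$ and $e(0)=0$. By (5), $r(t)=\theta_t$, and $e(t+1)$ is the $i_t$-th unit vector.

Thus each step after the first serves one instruction. At each $x$, it moves the target register toward the prescribed value, by $1$ or by the remaining distance, whichever is smaller. Enough repetitions of an instruction therefore execute it exactly.

Choose the digits in consecutive blocks. Block $k$ is the list for $\Phi_k$ from Lemma 3, with each instruction repeated often enough to be executed exactly whenever $\|f\|\le k$. This is possible because $\|Y(t)\|\le mt$ at the start of the block and the written values are bounded.

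Before each single occurrence of an instruction $u_j\leftarrow w$, insert copies of $z\leftarrow0$. Insert enough of them that the steps $o_1<o_2<\cdots$ at which output instructions act satisfy
$$
o_{n+1}\ge2o_n+2.\tag{7}
$$
Let $T_k$ be the time at which block $k$ ends. If $\|f\|\le k$, then $u(T_k)=\Phi_k[f]$. During the next block, each $u_j(x,\cdot)$ moves monotonically to the $j$-th component of $\Phi_{k+1}[f](x)$.

**Step 2: two shrinking copies.** Put $X=(1,f,r,e,Y)$, which has $2m-4$ components. Because the constant $1$ is now a component, Step 1 reads $X(t+1)=H(X(t))$ with $H$ positively homogeneous. So $X'(t)=2^{-t}X(t)$ and $X''(t)=4^{-t}X(t)$ solve
$$DX'=\tfrac12H(X')-X',\qquad DX''=\tfrac14H(X'')-X''.$$

Each of these is a signed system with at most $9m$ terms. It needs $2m$ for the $\psi_i$, $3m$ for (4), and two per component for the linear part, since $v=\sigma(v)-\sigma(-v)$. All these terms are $O((1+t+\|f\|)2^{-t})$. The network contains $X'$ and $X''$ in place of the unscaled machine.

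**Step 3: amplifiers.** Fix $j$ and a sign $\pm$, and let $e_i$ be the gate of $u_j\leftarrow w$. Put
$$\omega(t)=\sigma(\pm Du_j(t))=\sigma(\pm(w-u_j))-\sigma(\pm(w-u_j)-e_i).$$
The last expression, evaluated on $X'$ and on $X''$, gives $2^{-t}\omega(t)$ and $4^{-t}\omega(t)$. Its terms there decay like those of Step 2.

Introduce fields $\xi,\zeta$ that start at zero and obey
$$
\pi=\sigma(2\zeta-\xi),\qquad D\xi=\sigma(\xi)-2\pi+2^{-t}\omega,\qquad D\zeta=3\sigma(\zeta)-4\pi+4^{-t}\omega .
$$
This amplifier uses seven terms.

Suppose that $\xi=\zeta=0$ at an output step $o=o_n$. By (7), $\omega$ vanishes at the steps $o+1,\dots,2o+1$. Induction on $l$ gives
$$\xi(o+1+l)=2^{l-o}\omega(o),\qquad\zeta(o+1+l)=4^{l-o}\omega(o),\qquad0\le l\le o,$$
because $2\zeta\le\xi$, and hence $\pi=0$, for $l<o$.

At $l=o$ we have $\xi=\zeta=\pi=\omega(o)$. Both fields then return to zero at time $2o+2\le o_{n+1}$, so the description applies to every output step. Each cycle releases exactly $\omega(o)$ through $\pi$. The sum of $\xi+\zeta+\pi$ over the cycle is at most $5\omega(o)$.

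Define the network output by $D\bar u_j=\pi_j^+-\pi_j^-$ and $\bar u_j(0)=0$. It receives every increment of $u_j$, in order and with a delay.

**Step 4: convergence.** Lemma 1 gives an IFNO of width at most
$$18m+14d_u+d_F+1=19d_F+32d_u+181,$$
and we pad with zero channels if necessary. For $\|f\|\le k$ and $L\ge2T_k+2$, Steps 1–3 give
$$
\sum_{t\ge L}|h(x,t+1)-h(x,t)|\le C(k+L)2^{-L}+C\sum_{l\ge k}\big|\Phi_{l+1}[f](x)-\Phi_l[f](x)\big|,\tag{8}
$$
where $C$ depends only on $d_F,d_u$.

By (6), $h$ is uniformly Cauchy on each $E\times K_n$. The layer is continuous in the supremum norm over $\operatorname{supp}\mu$, so $\mathcal L[h^*]=h^*$. Finally,
$$Qh^*=\lim\bar u=\lim u=\lim_k\Phi_k[f]=\mathcal G_\mu[g].\qquad∎$$

### 3.5. Proof of Theorem 2

The weights may no longer depend on $\Delta t\in(0,1]$. Updates will now be inexact, and reading digits magnifies their errors. We handle this with a clock that slows down and a reader that restarts from $\theta$ for each new digit.

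Let $\operatorname{sat}(v)=\sigma(v+1)-\sigma(v-1)-\sigma(1)$, the projection onto $[-1,1]$.

**Lemma 4 (Clock).** *Let $\Lambda\ge20$, and consider*
$$D\alpha=\operatorname{sat}\beta,\quad D\beta=-\operatorname{sat}(\alpha-\Lambda\gamma),\quad D\gamma=\operatorname{sat}\beta-\gamma,\qquad(\alpha,\beta,\gamma)(0)=(0,4\Lambda,1).$$
*For every $\Delta t\in(0,1]$ there are times $0=\tau_0<\tau_1<\cdots$ such that*
$$\Lambda(j+8)\le\tau_{j+1}-\tau_j\le\Lambda(6j+13).$$
*Moreover, $(-1)^j\alpha\ge0$ on $[\tau_j,\tau_{j+1})$, and $(-1)^j\alpha\ge2$ on $[\tau_j+2,\tau_{j+1}-3]$.*

*Proof.* We always have $|\gamma|\le1$. The system is odd, so it suffices to follow one half-turn. Suppose that at time $\tau$ we have $\alpha\in[0,1]$, $\gamma\ge\frac12$ and $\beta=\beta_0\ge4\Lambda$.

*First phase.* Let $\tau'$ be the first later time with $\beta<1$. Before $\tau'$ we have $D\alpha=1$ and $\gamma\ge\frac12$. The quantity $D(\alpha+\beta)$ lies in $[0,2]$. It equals $2$ when $\alpha\le\Lambda/2-1$, and it vanishes when $\alpha\ge\Lambda+1$.

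The phase is therefore finite, and it lasts longer than $\beta_0-1$. During it, $\alpha+\beta$ gains between $\Lambda-4$ and $2\Lambda+4$. Since $\beta(\tau')\in[0,1)$,
$$\beta_0+\Lambda-5\le\alpha(\tau')\le\beta_0+2\Lambda+5.$$

*Second phase.* We have $|D\alpha|\le1$, and $D\beta=-1$ while $\alpha\ge\Lambda+1$. So the first time $\tau''$ with $\beta\le-1$ satisfies
$$\tau''-\tau'\le3,\qquad\beta(\tau'')\in(-2,-1],\qquad|\alpha(\tau'')-\alpha(\tau')|\le3 .$$

*Third phase.* Let $\tau^+$ be the first later time with $\alpha\le0$. By induction, $D\alpha=D\beta=-1$ on $[\tau'',\tau^+)$. Indeed, $\alpha\ge\Lambda+1$ during the first two time units, and afterwards $\gamma\le-1+2\exp(-2)<-\frac12$. In both cases $\alpha-\Lambda\gamma\ge1$.

At $\tau^+$ we thus have $\alpha\in(-1,0]$, $\gamma\le-\frac12$ and
$$-\beta\in[\beta_0+\Lambda-7,\ \beta_0+2\Lambda+11]\subset[\beta_0+\Lambda/2,\ \beta_0+3\Lambda].$$
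Adding the three durations gives $2\beta_0\le\tau^+-\tau\le2\beta_0+5\Lambda$. The claims on $\alpha$ follow from its slopes in the first and third phases. Finally, induction gives $\Lambda(4+j/2)\le|\beta(\tau_j)|\le\Lambda(4+3j)$, which yields the stated durations. ∎

**Lemma 5 (Digit reader).** *There is a signed system with at most $8m+38$ terms, not involving $f$ or $\mu$, with components $e_1,\dots,e_m\in[0,1]$ and the following property. For every digit sequence and every $\Delta t\in(0,1]$ there are times $t_1<t_2<\cdots$, with $t_n\le C_mn^4$, such that*

1. *$e_i\le2^{-n^2}$ on $[t_n,t_{n+1}]$ for all $i\ne i_n$;*
2. *$e_{i_n}\ge\frac12$ on a subinterval of $[t_n,t_{n+1}]$ of length at least $20n^2$.*

*Proof.* **A discrete reader.** We define a map $\Psi$ on states $X=(a,b,r,e)\in[0,1]^{m+3}$ by three layers of clip units. The first layer consists of the $\psi_i(r)$ and $\varphi=\operatorname{clip}(4b-\frac52)$. The second layer is
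$$
\begin{gathered}
v_1=\operatorname{clip}(a+\varphi-1),\qquad v_2=\operatorname{clip}(2b-2\varphi),\qquad v_3=\operatorname{clip}(\theta+\varphi-1),\\
v_4=\operatorname{clip}\Big(Br-3\sum_i\psi_i-2\varphi\Big),\qquad e_i^+=\operatorname{clip}(\psi_i-\psi_{i+1}+\varphi-1).
\end{gathered}
$$
The third layer is
$$a^+=\operatorname{clip}(a-v_1/2),\qquad b^+=\operatorname{clip}(v_1+v_2),\qquad r^+=\operatorname{clip}(v_3+v_4).$$
There are $2m+8$ units. Put $\Psi(X)=(a^+,b^+,r^+,e^+)$.

If $|r-\theta_k|\le1/(2B)$, then (5) gives
$$
\Psi(X)=\begin{cases}\big(a,\ \operatorname{clip}(2b),\ \operatorname{clip}(Br-3i_k),\ 0\big),&b\le5/8,\\[2pt]\big(a/2,\ a,\ \theta,\ \mathbf 1_{i_k}\big),&b\ge7/8,\end{cases}\tag{9}
$$
where $\mathbf 1_i$ is the $i$-th unit vector.

**Simulation of $\Psi$.** Replace each unit $\operatorname{clip}(A)$ by a variable $v$ with $Dv=\operatorname{clip}(A)-\sigma(v)$. Here $A$ is evaluated on the current variables. Let $\hat X$ collect the variables of the output units. With $\alpha$ from Lemma 4, set componentwise
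$$
\begin{aligned}
D\tilde X&=\sigma(\alpha-1+\hat X-\tilde X)-\sigma(\alpha-1),\\
DX&=\sigma(-\alpha-1+\tilde X-X)-\sigma(-\alpha-1).
\end{aligned}
$$
Start from $X=(\frac14,\frac12,\theta,0)$, with $\tilde X$ and the unit variables equal to zero.

The clock needs six terms, using $\gamma=\sigma(\gamma+1)-\sigma(1)$. The total is $6+3(2m+8)+2(m+3)+2=8m+38$.

A difference $\sigma(v'+v)-\sigma(v')$ is $v$ times a number in $[0,1]$. Since $\Delta t\le1$, each of the updates above replaces a variable by a convex combination of itself and its target. All these variables therefore stay in $[0,1]$. It follows that:

- $X$ is frozen when $\alpha\ge0$, and $DX=\tilde X-X$ when $\alpha\le-2$;
- $\tilde X$ is frozen when $\alpha\le0$, and $D\tilde X=\hat X-\tilde X$ when $\alpha\ge2$.

Thus $X$ has a constant value $X^j$ on $[\tau_{2j},\tau_{2j+1}]$. During the next half-turn, each component moves monotonically to its value in $X^{j+1}$.

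We use an elementary estimate. If $Dv=v_*(t)-v$ and $|v_*(t)-\bar v|\le\eta$, then after time $T$ we have $|v-\bar v|\le\eta+\exp(-T)$, for values in $[0,1]$.

Choose four consecutive pieces of $[\tau_{2j}+2,\tau_{2j+1}-3]$, each of length at least $\Lambda(j+1)/2$. Apply the estimate successively to the three layers and to $\tilde X$. By convexity, the resulting bounds persist until $\tau_{2j+1}$. Then apply it to $X$ during the next half-turn. This gives
$$|X^{j+1}-\Psi(X^j)|\le C\exp(-\Lambda(j+1)/2),$$
with $C$ depending only on $m$. Put $\delta=B^{-3}$, and fix $\Lambda$ so large that
$$
|X^j-\Psi(X^{j-1})|\le\delta^{j+1}\qquad(j\ge1).\tag{10}
$$

**Control of the errors.** Let $J_1=0$ and $J_{n+1}=J_n+n+1=n(n+3)/2$. Stage $n$ consists of the indices $j=J_n+k$ with $0\le k\le n$. Since $J_n\ge n-1$, the errors (10) of stage $n$ sum to at most $2\delta^n$. We claim that at the index $J_n+k$,
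$$
|2^{n+1}a-1|\le16\delta,\qquad|b-2^{k-n}|\le20\delta,\qquad|r-\theta_k|\le2B^k\delta^n.\tag{11}
$$

We argue by induction on the index. We have $20\delta\le\frac18$ and $2B^n\delta^n\le1/(2B)$. So wherever (11) holds, the first case of (9) applies if $k<n$, and the second applies if $k=n$. If this is so at all earlier indices, we obtain the three bounds as follows.

- The quantity $2^{n+1}a$ changes only through the errors (10). Their total effect is at most $\sum_{l\ge1}2^{l+1}\cdot2\delta^l\le16\delta$.
- At the start of the stage, $b$ receives the previous value of $a$ (for $n=1$, it equals $\frac12$). It is then doubled $k$ times. Its error is at most $2^k(16\delta\,2^{-n}+2\delta^n)\le20\delta$.
- The variable $r$ restarts from $\theta$, and each step multiplies its error by at most $B$.

The clips do not increase these errors, because the intended values lie in $[0,1]$. This proves (11).

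By (9) and (10), the gate part of $X^j$ is within $\delta^{j+1}$ of $\mathbf 1_{i_n}$ when $j=J_{n+1}$. For all other $j$, it is within $\delta^{j+1}$ of $0$.

Set $t_n=\tau_{2J_{n+1}-1}$. Lemma 4 gives $t_n\le C_mn^4$. On $[t_n,t_{n+1}]$, the gates interpolate monotonically between their values at the indices $J_{n+1}-1,\dots,J_{n+2}-1$. Hence $e_i\le\delta^{J_{n+1}}\le2^{-n^2}$ there for $i\ne i_n$. Property 2 holds on $[\tau_{2j},\tau_{2j+1}]$ with $j=J_{n+1}$, whose length is at least $2\Lambda j\ge20n^2$. ∎

We now drive the registers (4) with these gates, and write $Y^n=Y(t_n)$.

**Lemma 6 (Execution).** *There is $n_0\ge1$, depending only on $m$, such that the following hold for $n\ge n_0$ and $I=I_{i_n}$.*

1. *On $[t_n,t_{n+1}]$, each register at each $x$ stays within $8^{-n}$ of the segment between its values in $Y^n$ and $I(Y^n)$.*
2. *If $\|I(Y^n)-Y^n\|\le3n$, then $\|Y^{n+1}-I(Y^n)\|\le8^{-n}$.*

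*Proof.* Let $i=i_n$. On this interval, the other gates move the registers by at most $\eta=m2^{-n^2}C_m(n+1)^4$ in total. So every register other than $Y_{(i)}$ moves by at most $\eta$. Consequently $\ell_i$ stays within $2\eta$ of its initial value $\ell^*$.

The map
$$(v,\ell)\mapsto v+\Delta t\operatorname{med}(-\lambda_ie_i,\ell-v,e_i)$$
is nondecreasing in both arguments, and it commutes with adding the same constant to both. It is therefore $1$-Lipschitz in the maximum norm. Hence $Y_{(i)}(x,\cdot)$ stays within $3\eta$ of the solution of
$$Dv=\operatorname{med}(-\lambda_ie_i,\ell^*-v,e_i),\qquad v(t_n)=Y_{(i)}(x,t_n).$$

This solution moves monotonically toward the value prescribed by $I$ and never passes it. While $e_i\ge\frac12$, its distance $\rho$ from that value satisfies $D\rho\le-\min(\rho,\frac12)$. If initially $\rho\le3n$, then $\rho\le\frac12$ after at most $6n$ units of such time, and it decays exponentially afterwards. By Lemma 5, $\rho\le\exp(-n^2)$ at $t_{n+1}$.

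It remains to choose $n_0$ so that $3\eta+\exp(-n^2)\le8^{-n}$ for $n\ge n_0$. ∎

*Proof of Theorem 2.* By Lemma 1, the reader and the registers form an IFNO of width at most $11m+38+d_F+1=12d_F+11d_u+149$, with output $u$.

**The program.** Take the $\Phi_k$ of Lemma 2. Choose $n_k\ge2n_{k-1}$ successively, so large that:

- the list for $\Phi_k$ has length at most $n_k$;
- it writes values bounded by $n_k$ when $\|f\|\le k$;
- $n_k\ge mC_m(2n_{k-1})^4+1$.

Place this list in the digit sequence, starting at position $n_k$. Fill all other positions with $z\leftarrow0$. This defines $\theta$, independently of $\Delta t$, $\mu$ and $g$.

**One list.** At position $2n_{k-1}$ the registers are bounded by $mC_m(2n_{k-1})^4$. By Lemma 6(1), the fillers that follow increase this bound by less than $1$. Thus $\|Y^{n_k}\|\le n_k$.

Let $\|f\|\le k$. Let $\epsilon_n$ be the distance from $Y^n$ to the exact execution of the list started at $Y^{n_k}$. While $\epsilon_n\le\frac13$, we have
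$$\|I_{i_n}(Y^n)-Y^n\|\le2n_k+3\epsilon_n\le3n .$$
Lemma 6(2) then gives $\epsilon_{n+1}\le2\epsilon_n+8^{-n_k}$. By induction, $\epsilon_n\le2^{n_k}8^{-n_k}=4^{-n_k}$ throughout the list.

**All later times.** At the end of the list, $u$ is within $4^{-n_k}$ of $\Phi_k[f]$. Until position $2n_{k+1}$, only one further instruction addresses $u_j$. It prescribes a value within $4^{-n_{k+1}}$ of the $j$-th component of $\Phi_{k+1}[f]$.

By Lemma 6(1), $u_j(x,t)$ therefore stays within $4^{-n_k}+\sum_{n\ge n_k}8^{-n}\le2^{-k}$ of the segment between the $j$-th components of the two formulas. For $t\in[t_{2n_k},t_{2n_{k+1}}]$ and $\|f\|\le k$, we obtain, pointwise in $x$,
$$
|u(t)-\mathcal G_\mu[g]|\le|\Phi_k[f]-\mathcal G_\mu[g]|+|\Phi_{k+1}[f]-\mathcal G_\mu[g]|+2^{-k}.\tag{12}
$$
Whatever $\Delta t$ is, every $t\ge C_m(2n_{k_0})^4$ lies in such an interval with $k\ge k_0$. Lemma 2 now gives (2).

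**The converse.** By induction on $L$, the map $(\mu,g)\mapsto h(\cdot,L\Delta t)$ is continuous into $C(\Omega;\mathbb R^d)$. Its values on $\operatorname{supp}\mu$ depend only on the values of $g$ there. Both properties pass to the limit (2), since a convergent sequence of inputs together with its limit is compact. ∎

## 4. Examples and Limitations

### 4.1. Examples

**One grid.** Let $\Omega$ consist of $M$ nodes. Under the assumptions of [1], $U^*(F)$ is a uniform limit of continuous maps, so it is continuous. Apply Theorem 1 with $K_n$ the closed ball of radius $n$. One network, of width independent of $M$, then has equilibrium output exactly $U^*(F)$ for every $F\in\mathbb R^M$.

**All grids.** Let $\Omega=[0,1]^s$. Let $\mu_n$ be uniform on $\chi_n=\{0,\frac1n,\dots,1\}^s$, and let $\mu_\infty$ be Lebesgue measure. This family satisfies Assumption 1.

Assumption 2 holds if the discrete maps $\mathcal G_n$ and the operator $\mathcal G_\infty$ are continuous and
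$$\max_{\chi_n}|\mathcal G_n[g]-\mathcal G_\infty[g]|\to0$$
uniformly on compact sets of inputs. Every continuous $\mathcal G_\infty$ has such a discretization: apply it to the multilinear interpolant of the nodal data.

In Theorem 1, the $K_n$ can be chosen to cover all Hölder continuous inputs. In Theorem 2, the error relative to $\mathcal G_\infty$ tends to zero as $\min(n,L\Delta t)\to\infty$. No relation between mesh size, depth and time step is required.

**Shallow-to-deep reuse.** Given $K$ and $\varepsilon$, choose $T$ for which the supremum in (2) is at most $\varepsilon$. With weights $(TW,TV,Tc)$ and step $1/L$, the error is at most $\varepsilon$ at every depth $L\ge T$.

Euler's method converges for globally Lipschitz vector fields on a Banach space. So (2) also shows that the solution of $\partial_th=\sigma(Wh+V\langle h\rangle+c)$ satisfies $Qh(t)\to\mathcal G_\mu[g]$.

**Heterogeneous materials.** Discontinuous coefficients, such as the two-phase permeabilities used in [1], are covered by the following variant.

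**Corollary 1.** *Let $\mu$ be Lebesgue measure on $[0,1]^s$, let $1\le p<\infty$, and let $\mathcal G:L^p\to L^p$ be continuous. The convergence statements of Theorems 1 and 2 hold in the $L^p$ norm, for input sets that are compact in $L^p$ and bounded in $L^\infty$.*

*Proof.* Let $\Pi_k$ be the averaging operator with kernel $\kappa_k(x,x')/\int\kappa_k(x,\cdot)\,d\mu$. It maps $L^p$ continuously into $C(\Omega)$. The denominators are comparable to $k^{-s}$, so Schur's test bounds the $\Pi_k$ uniformly on $L^p$. They converge to the identity on continuous functions, and hence uniformly on compact subsets of $L^p$.

In Lemma 2, take $\Gamma_k=(\Pi_k\mathcal G[S_k\nu])(x)$. Since $S_kf_\#\mu=\Pi_kg$, the resulting formulas converge to $\mathcal G$ in $L^p$, uniformly on each of the stated sets. The estimates (8) and (12) are pointwise and hold for bounded measurable inputs. Take their $L^p$ norms, with (6) understood in $L^p$, and note that $\mathcal L$ is continuous on $L^p$. ∎

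### 4.2. Limitations

**Proposition 1.** *Consider ReLU IFNOs with constant weights, an affine projection, and any finite number of Fourier modes.*

1. *Universality requires $d\ge\max(d_g,d_u)$.*
2. *Even under the assumptions of [1], the error at finite depth cannot in general be bounded uniformly over $F\in\mathbb R^M$.*
3. *Let $\mu$ be Lebesgue measure on $[0,1]$, and let $\mathcal G[g](x)=g(0)$. If the output of an IFNO converges pointwise to $\mathcal G[g]$ for every continuous $g$, then its hidden state is unbounded for some continuous $g$.*

*Proof.* (1) Take $\mathcal G[g]=(|g|,|g|^2,\dots,|g|^{d_u})$. If $d<d_g$, some nonzero constant input has the same lifting as $g=0$. If $d<d_u$, all outputs lie in a proper affine subspace, whereas the target values do not.

(2) Take $\mathcal R(U,F)=F^3-U$, entrywise. The iteration reaches $U^*=F^3$ in one step. A network of finite depth is globally Lipschitz in $F$, so its error is unbounded.

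(3) Let $O_L(g)$ be the output at $x=\frac12$ and depth $L$. The convolution kernel is bounded, so $O_L$ is Lipschitz for the seminorm $\|g\|_{L^1}+|g(\frac12)|$.

For numbers $\frac12>\rho_1>\rho_2>\cdots>0$, put
$$g_k(x)=\sum_{j\le k}\frac{(-1)^j}{j}\,\sigma(1-x/\rho_j).$$
By the alternating series test, $g_k$ converges uniformly to a continuous $g$. Moreover, $\|g-g_k\|_{L^1}\le\rho_{k+1}$ and $g(\frac12)=g_k(\frac12)=0$.

Choose successively $L_k>L_{k-1}$ with $|O_{L_k}(g_k)-g_k(0)|\le2^{-k}$. After each such choice, take $\rho_{k+1}$ small enough to force $|O_{L_k}(g)-O_{L_k}(g_k)|\le2^{-k}$. Since $|g_k(0)-g_{k-1}(0)|=1/k$, the sequence $O_L(g)$ has infinite total variation.

Every channel of $h(\frac12,\cdot)$ is nondecreasing, because $\sigma\ge0$. At least one of them must therefore be unbounded. ∎

Part 2 shows that Theorem 1 of [1], which is stated for all $F\in\mathbb R^M$, has to be read on bounded sets. Part 3 shows that our Theorem 1 cannot hold on all of $C(\Omega)$, and that Theorem 2 can assert convergence only for the output.

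## 5. Conclusion

At a width set only by the number of input and output components, the IFNO represents every continuous operator exactly. The solution can be obtained at a true fixed point of the layer. It can also be obtained as a limit of outputs that is uniform in the time step. In both cases one parameter set serves every resolution.

These are statements about expressivity in exact arithmetic. The number $\theta$ carries infinitely many digits, the depths are large, and we claim no convergence rate and nothing about training. The fixed point in Theorem 1 is not unique: the initial state determines which one is reached. We leave open whether one network can have exact equilibria for all time steps at once.
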